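# The Log-Rank Distribution Is #P-Hard Without Censoring, but Its Leading Digits Are Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide survival studies depend on very small $p$-values of the log-rank test. Vandin, Papoutsaki, Raphael and Upfal approximated the permutational $p$-value to relative error $\varepsilon$ in time proportional to $1/\varepsilon$, and conjectured that exact computation is #P-complete. We prove that it is #P-complete even with two equal groups, no ties and no censoring. The null distribution is then that of Savage's classical rank test, and depends on the sample size alone.

We also show that far more accuracy is attainable in polynomial time than approximation schemes provide. Suppose that at most 95% of $n$ patients are censored, in any pattern, and that the smaller group has $m$ patients. A deterministic algorithm then computes a conservative $p$-value with relative error $\varepsilon$ in time $\widetilde O(n\log^2(1/\varepsilon))$. This holds for all $\varepsilon\ge\exp(-\kappa m^{1/3})$ and all $p$-values above $\exp(-\kappa m)$, where $\kappa>0$ is a constant. Under heavier censoring we determine the exponent of the largest possible jump of the distribution. All of these results come from the prime factors of the sizes of the risk sets.

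## Introduction

A cancer sequencing study tests thousands of variants for association with survival. Each variant divides the cohort into two groups, which are usually compared by the log-rank test [2]. Only very small $p$-values survive correction for multiple testing. Vandin et al. [1] showed that the normal approximation is unreliable in this setting and produces many false discoveries. Their algorithm ExaLT approximates the exact permutational $p$-value from above, within a factor $1+\varepsilon$, in time $O(\varepsilon^{-1}n^2n_1^2\log n)$. Here $n$ is the number of patients and $n_1$ is the number who carry the variant.

Their work raises two questions. The first is whether approximation is necessary. By analogy with counting knapsack solutions, they conjectured that the exact problem is #P-complete. The analogy suggests that the difficulty comes from censoring, because the censoring pattern is the only part of the input that affects the knapsack weights. Without censoring the test is Savage's rank test [3]. Like the Wilcoxon test, it has one null distribution for each pair of group sizes, and the Wilcoxon distribution can be computed in polynomial time.

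The second question is the price of accuracy. When the running time is proportional to $1/\varepsilon$, every further digit multiplies the cost by ten, and polynomial time gives only $O(\log n)$ digits. Fourier and saddlepoint methods do not have this limitation, but Vandin et al. set them aside because they lack error guarantees.

We address both questions. We prove that Savage's distribution is itself #P-hard to evaluate. This implies the conjecture and shows that censoring is not the source of the difficulty. We then prove that Fourier inversion gives $\Omega(m^{1/3})$ correct significant digits, where $m$ is the size of the smaller group. Its running time is nearly linear in $n$ and quadratic in the number of digits.

## Materials and Methods

### Background: The Log-Rank Test

As in [1], the observed times are distinct. We number the patients *backwards* in time, so that exactly $j$ patients are at risk when patient $j$ leaves the study. Let $c_j=1$ if patient $j$ has an observed event, and $c_j=0$ if the patient is censored. Let $x_j\in\{0,1\}$ be the group label, and put $R_j=x_1+\dots+x_j$ and $n_1=R_n$. The log-rank statistic is

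$$V(\mathbf x)=\sum_{j=1}^n c_j\Big(x_j-\frac{R_j}{j}\Big)=\sum_{j=1}^n a_jx_j,\qquad a_j=c_j-\sum_{i=j}^n\frac{c_i}{i}. \tag{1}$$

The scores $a_j$ satisfy

$$\sum_j a_j=0,\qquad |a_j|\le 1+\log(n/j). \tag{2}$$

Exchanging the two groups therefore replaces $V$ by $-V$. Without censoring, $V=n_1-\sum_jR_j/j$.

### Permutational $p$-values

Under the permutational null distribution, $\mathbf c$ is fixed and $\mathbf x$ is uniform among the vectors with $n_1$ ones. The $p$-value at $v\ge0$ is $p(v)=\Pr(|V|\ge v)$. The *More Extreme Assignments Counting Problem* of [1] asks for the integer $\binom n{n_1}p(v)$, given $\mathbf c$, $n_1$ and a rational $v$. The input includes $\mathbf c$, so it has length at least $n$. The problem is in #P. Throughout, hardness refers to polynomial-time Turing reductions, and $m=\min(n_1,n-n_1)$.

### Earlier Approaches to Computing $p$-values

ExaLT is closely related to the deterministic approximation schemes for counting knapsack solutions [4]. Randomized schemes for that problem now run in subquadratic [5] and almost linear [6] time, but their cost remains polynomial in $1/\varepsilon$. Multilevel splitting [7] reaches very small permutational $p$-values, with Monte Carlo error.

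Fourier inversion for permutation tests is due to Pagano and Tritchler [8], and Keich [9] combined Fourier inversion with exponential tilting. Edgeworth expansions [10] and saddlepoint approximations [11] give errors that decay as a power of the sample size. Our algorithm uses these ideas, together with the Erdős–Rényi representation of sampling without replacement by conditioned Bernoulli variables [12]. The new ingredient is a bound on the characteristic function at frequencies as large as $\exp(\Omega(m^{1/3}))$.

On the side of hardness, Hansen and Vandin [13] showed that finding the set of genes with the largest normalized log-rank statistic is NP-hard. That result concerns a search over genes rather than a $p$-value. Closer to our work is Wojtczak's proof that subset sum with rational weights is strongly NP-complete [14]. We use his device of letting each prime in a denominator enforce one equation. His reduction chooses its weights, whereas ours must use the fixed scores (1).

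### Encoding a Graph in an Uncensored Cohort

Without censoring, exchanging the labels of patients $j$ and $j+1$ changes $V$ by $\pm1/j$ when the labels differ. We choose positions $j$ at which these unit fractions telescope along the edges of a graph. Certain sets of exchanges with equal totals then correspond to its perfect matchings.

The difficulty is that the null distribution includes all $\binom n{n_1}$ assignments, and unit fractions satisfy a great many accidental identities. We exclude these with primes of two sizes. Primes above $n/2$ fix the path $(R_j)$ at selected points and confine every change to short windows. Smaller primes, one for each vertex of the graph, force the intended exchanges inside those windows.

### Tilted Fourier Inversion

The scores of two consecutive events differ by some $1/j$. The characteristic function of $V$ can therefore be large at frequency $t$ only if $t/j$ is close to an integer for most events $j$. Such a coincidence forces a short interval of integers to have too many large prime factors, unless $t$ is enormous or most of these $j$ have no large prime factor. It follows that the high frequencies can be discarded. After tilting the distribution towards the observed value, $O(\log(m/\varepsilon))$ frequencies suffice.

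Complete proofs are in the Supplementary Information.

## Results

### Exact Computation Without Censoring

**Theorem 1.** *The More Extreme Assignments Counting Problem is #P-complete even when $\mathbf c=(1,\dots,1)$ and $n_1=n/2$. The same holds when $n_1=\nu(n)$, for any polynomial-time computable integer function with $n^{3/5}\le\nu(n)\le n/2$ for large $n$. It is also #P-hard to compute the one-sided $p$-value $\Pr(V\ge V(\mathbf x))$ of a given uncensored data set $\mathbf x$ with equal groups.*

A genome-wide study uses the same survival data for every variant, so it is natural to try preprocessing. Theorem 1 shows that this does not remove the difficulty. Suppose that for each $n$ there were a table of polynomial size, however expensive to build, from which exact $p$-values could be obtained in polynomial time. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$, and the polynomial hierarchy would collapse [15].

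### Computation to High Accuracy

Let $\rho$ be Dickman's function. Thus $\rho(1/\beta)$ is the limiting fraction of the integers up to $n$ that have no prime factor above $n^\beta$. Fix $\delta\in(0,1]$ and $\beta\in(0,1/3]$ with $\rho(1/\beta)<\delta$, and put

$$\Delta=\min(m^{1/3},\,n^\beta).$$

A suitable $\beta$ exists for every $\delta$. Since $\rho(3)=0.0486\ldots$, for $\delta=0.05$ we may take $\beta=1/3$, and then $\Delta=m^{1/3}$.

**Theorem 2.** *There are a constant $\kappa=\kappa(\delta,\beta)>0$ and a deterministic algorithm with the following property. Suppose that at least $\delta n$ patients are uncensored, that $p(v)\ge e^{-\kappa m}$, and that $e^{-\kappa\Delta}\le\varepsilon\le1/2$. Then the algorithm returns $\hat p$ with*

$$p(v)\le\hat p\le(1+\varepsilon)\,p(v).$$

*Apart from reading and rounding $v$, it uses $n\log^2(1/\varepsilon)\log^{O(1)}n$ bit operations.*

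The censoring pattern is arbitrary, and the bound on the running time does not depend on the $p$-value. With at most 95% censoring, relative error $\exp(-\kappa m^{1/3})$ takes time $\widetilde O(nm^{2/3})$. The bound for ExaLT at this accuracy is $\exp(\Omega(m^{1/3}))$.

### The Role of Censoring

Censoring is not needed for exact computation to be hard, but it does govern how smooth the distribution is.

**Theorem 3.**

*(a) If at least $\delta n$ patients are uncensored, then $\max_v\Pr(V=v)\le2e^{-\kappa\Delta}$.*

*(b) Let $0<\delta\le\rho(3)$, define $\beta^*$ by $\rho(1/\beta^*)=\delta$, and let $n_1=\lfloor n/2\rfloor$. The maximum of $\Pr(V=v)$, over all $v$ and all censoring patterns with at least $\delta n$ events, is $\exp(-n^{\beta^*+o(1)})$.*

*(c) Let $\alpha>0$. If censoring is unrestricted, it is #P-hard to compute $p(v)$ to relative error $\exp(-n^\alpha)$, even with equal groups and $p(v)\ge\exp(-n^\alpha)$.*

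An approximation that is continuous in $v$ must err somewhere by half of the largest jump. Part (b) therefore shows that Dickman's function gives the true limit for such approximations under heavy censoring. Part (c) shows that Theorem 2 needs some hypothesis on censoring, unless #P can be computed in polynomial time.

## Discussion

For a balanced, uncensored cohort, the exact $p$-value is determined by its first $O(n)$ digits. Outside an exponentially small tail, $\Omega(n^{1/3})$ digits can be computed in polynomial time. Computing all of them is #P-hard. The Wilcoxon and Savage tests, although both distribution-free, thus have very different exact complexity.

Our results are asymptotic. The six cancer cohorts in [1] have between 30% and 93% censoring, which meets the censoring hypothesis of Theorem 2 with $\beta=1/3$. However, we have not optimized $\kappa$ or implemented the algorithm. The theorem says nothing about a variant carried by only a few patients, and ExaLT remains the appropriate tool there.

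Two questions remain open. The first is where the difficulty begins between $n^{1/3}$ and $n$ digits. The second is whether Theorem 1 holds for $n_1\le n^\alpha$ with arbitrarily small $\alpha>0$.

# Supplementary Information

## Background

Besides the prime number theorem and Mertens' estimate for sums of reciprocals of primes, we use the following published results.

* **(F1)** Counting perfect matchings in 3-regular bipartite graphs is #P-complete [16].
* **(F2)** Given $h$ and a graph on $N$ vertices, one can find in polynomial time either a minor isomorphic to the complete graph on $h$ vertices, or at most $h^{3/2}\sqrt N$ vertices whose removal leaves components of size at most $2N/3$ [17].
* **(F3)** Any $N$ vertices of a hypercube span at most $\frac12N\log_2N$ edges [18].
* **(F4)** For all large $z$, the interval $[z-z^{0.525},z]$ contains a prime [19].
* **(F5)** Let $\Psi(n,y)$ count the integers up to $n$ with no prime factor above $y$. For fixed $\beta\in(0,1]$, we have $\Psi(n,n^\beta)/n\to\rho(1/\beta)$. On $[1,\infty)$ the function $\rho$ is continuous and decreases strictly to $0$ [20].
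* **(F6)** For every arc $I\subseteq\mathbb R/\mathbb Z$ and integer $H\ge1$, there are trigonometric polynomials $S^-\le1_I\le S^+$ of degree at most $H$ with $\int|S^\pm-1_I|=1/(H+1)$. These are Selberg's polynomials [21, Chapter 1].

We also use the observation behind the classical proof that harmonic numbers are not integers.

> **(★)** Let $q$ be prime. If an equation between sums of fractions has exactly one term $A/B$ whose denominator is divisible by $q$, then $q$ divides $A$.

## Hardness Without Censoring

Let $\Gamma$ be a 3-regular bipartite graph on $h$ vertices, and let $\mathrm{pm}(\Gamma)$ be its number of perfect matchings. We construct an uncensored data set whose statistic is shared by exactly $\mathrm{pm}(\Gamma)$ assignments.

**A cube of unit fractions.** Let $d$ be the least integer that exceeds a large absolute constant and satisfies $2^{d/8}>144h^{3/2}$. Put $K=6^{12d}$, so that $K=h^{O(1)}$. All searches and factorizations below involve integers of magnitude $K^{O(1)}$, so they can be done exhaustively in polynomial time.

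For each $i=1,\dots,12d$, take the number of the form $2^i3^b$ in $[3^{12d},3^{12d+1})$. It divides $K$. Since $3^{1/12}<1.1$, some $d$ of these numbers lie within a factor $1.1$ of one another. Call them $g_1,\dots,g_d$.

The vertices of the $d$-cube are the sets $u\subseteq\{1,\dots,d\}$. Put $s_u=\sum_{i\in u}g_i$, so that $0\le s_u\le K$. These sums are distinct, because the $g_i$ have distinct 2-adic valuations. For an integer $X\in(K^{50},2K^{50}]$, define

$$N_u=X+K^{10}s_u .$$

Direct each edge $e$ from $u$ to $w=u\cup\{i\}$. Its *site* is the integer $j_e=(K/g_i)N_uN_w$. Since $N_w-N_u=K^{10}g_i$,

$$\frac{K^{11}}{j_e}=\frac1{N_u}-\frac1{N_w}. \tag{3}$$

Call a vertex $u$ *good* if $N_u$ has a prime factor $q_u>K^{25}$.

**Lemma 1.** *In polynomial time one can find $X$ and a subgraph $\Gamma'$ of the cube such that $\Gamma'$ is a subdivision of $\Gamma$ and all its vertices are good.*

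*Proof.* We have $N_u\le3K^{50}$, so at most one prime $q\in(2K^{25},K^{50}]$ divides $N_u$. For fixed $u$, each such prime does so for at least $K^{50}/q-1$ values of $X$. By Mertens' estimate, $u$ is good for a fraction at least $\log2-o(1)$ of the values of $X$. Now $2\log2-1>1/3$. Hence for some $X$ the good vertices span at least a third of the $d2^{d-1}$ edges. Fix such an $X$.

In the graph induced on the good vertices, repeatedly apply (F2) to any component with more than $2^{d/4}$ vertices, and delete the separator. Suppose that no complete minor is ever returned.

When a component of size $N$ is processed, charge $h^{3/2}/\sqrt N$ to each of its vertices. The successive components containing a given vertex shrink by a factor of at least $3/2$. Its total charge is therefore at most $6h^{3/2}2^{-d/8}<1/24$. So fewer than $2^d/24$ vertices are deleted, and they meet fewer than $\frac1{12}d2^{d-1}$ edges. By (F3), the final components span at most $\frac14d2^{d-1}$ edges in total. The good vertices thus span fewer than $\frac13d2^{d-1}$ edges, a contradiction.

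We therefore obtain a complete minor on $h$ vertices, and hence a $\Gamma$-minor. Keep one connecting edge for each edge of $\Gamma$. In each branch set, keep a minimal tree joining the ends of its three connecting edges. The result is a subdivision of $\Gamma$. ∎

From now on, vertices and edges are those of $\Gamma'$. There are at most $K/2$ of each.

**Matchings as flows.** We use the standard correspondence between matchings and orientations with prescribed degrees, as in [22]. Given a perfect matching of $\Gamma$, orient its edges from left to right and all other edges from right to left. This gives a bijection between the perfect matchings of $\Gamma$ and the orientations of $\Gamma'$ with outdegree 1 at left vertices, 2 at right vertices and 1 at subdividing vertices.

For an integer vector $y$ indexed by the edges, define, using the directions of the cube,

$$\partial y(u)=\sum_{e\text{ leaving }u}y_e-\sum_{e\text{ entering }u}y_e .$$

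Encode an orientation by setting $y_e=1$ where it agrees with the cube and $y_e=0$ elsewhere. Its outdegree at $u$ is then $\partial y(u)$ plus the number of edges that enter $u$ in the directions of the cube.

A regular bipartite graph has a perfect matching, and one can be found in polynomial time. Let $y^*$ encode it. Then

$$\#\{y\in\{0,1\}^{E(\Gamma')}:\partial y=\partial y^*\}=\mathrm{pm}(\Gamma). \tag{4}$$

By (3), every integer vector $y$ satisfies

$$K^{11}\sum_e\frac{y_e}{j_e}=\sum_u\frac{\partial y(u)}{N_u}. \tag{5}$$

**The primes of the vertices.** For every vertex $u$ and every edge $e$,

$$q_u\nmid N_w\ \text{ for }w\ne u,\qquad\qquad q_u\nmid j_e+k\ \text{ for }0<|k|\le K. \tag{6}$$

The first statement holds because $0<|N_w-N_u|\le K^{11}<q_u$. For the second, let $e$ join $w$ to $w'$ in direction $i$. Then

$$j_e+k\equiv(K/g_i)K^{20}(s_w-s_u)(s_{w'}-s_u)+k\pmod{q_u}.$$

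The right side is not a multiple of $K^{20}$, so it is nonzero. Its absolute value is at most $K^{23}+K<q_u$.

**The cohort.** Let $J$ be the smallest site. Then $K^{100}\le J\le9K^{101}$, and all sites lie in $[J,1.2J]$.

The sites of distinct edges differ by at least $K^{60}$. For edges in different directions, this follows from $j_e=(K/g_i)X^2+O(K^{62})$. For edges in the same direction, both factors $N_u,N_w$ of one edge exceed the corresponding factors of the other by at least $K^{10}$.

Take any integers $n\in[1.3J,1.5J]$ and $n_1\in[n^{3/5},n/2]$. By (F4), for each edge we can choose a prime $P_e\in(j_e,j_e+K^{55}]$. It precedes the next site and is less than $1.3J$. Also

$$\sum_e(P_e-j_e)\le K^{56}<K^{60}\le n_1 .$$

For a prime $P_0\in(0.8J,0.9J)$, define $j_0\in(0,P_0)$ by

$$(P_0-j_0)+\sum_e(P_e-j_e)=n_1 .$$

Choose $P_0$ so that

$$\text{no }q_u\text{ divides an integer within distance }K\text{ of }j_0. \tag{7}$$

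This is possible because (7) excludes $O(J/K^{23})$ values of $P_0$, while $\Omega(J/\log K)$ primes are available.

Let $\mathbf x^0$ have ones exactly on $(j_0,P_0]$ and on the intervals $(j_e,P_e]$. For a 0–1 vector $y$, obtain $\mathbf x^y$ from $\mathbf x^0$ by exchanging entries $j_e$ and $j_e+1$ whenever $y_e=1$. These exchanges are disjoint. Each raises $R_{j_e}$ by one and leaves every other $R_j$ unchanged. Put $\mathbf x^*=\mathbf x^{y^*}$, and note that $x^*_n=0$.

**Lemma 2.** *Without censoring, exactly $\mathrm{pm}(\Gamma)$ vectors $\mathbf x\in\{0,1\}^n$ with $n_1$ ones satisfy $V(\mathbf x)=V(\mathbf x^*)$.*

*Proof.* Put $D_j=R_j(\mathbf x)-R_j(\mathbf x^0)$. Then $D_0=D_n=0$ and $|D_j|\le n_1\le n/2$. The equation $V(\mathbf x)=V(\mathbf x^*)$ reads

$$\sum_{j=1}^n\frac{D_j}{j}=\sum_e\frac{y_e^*}{j_e}. \tag{8}$$

By (5), it holds for $\mathbf x=\mathbf x^y$ whenever $\partial y=\partial y^*$. In view of (4), it remains to show that there are no other solutions. Let $\mathbf x$ satisfy (8).

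*Step 1: $D$ is nonnegative.* Let $P$ be $P_0$ or one of the $P_e$. Since $P>n/2$, it divides no other positive integer up to $n$. It is not a site, because sites are composite. By (★), $P$ divides $D_P$, so $D_P=0$.

These primes cut $[0,n]$ into stretches, and $D$ vanishes at both ends of each. Since $D_j-D_{j-1}=x_j-x_j^0$, the sequence $D$ is nondecreasing along zeros of $\mathbf x^0$ and nonincreasing along ones. The last stretch contains only zeros, so $D$ vanishes there. Every other stretch consists of zeros up to its *corner*, which is $j_0$ or a site, followed by ones. On such a stretch $D$ is nonnegative, nondecreasing up to the corner, and nonincreasing after it.

*Step 2: $D$ is supported near the corners.* By Step 1 and (8),

$$\sum_jD_j\le n\sum_e\frac1{j_e}\le1.5\cdot\frac K2\le K.$$

If $D_j>0$, then $D$ is positive at every position between $j$ and the corner of its stretch. So $j$ is within distance $K$ of that corner.

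*Step 3: $D$ is supported on the sites.* Put $y_e=D_{j_e}$. By (5) and (8),

$$\sum_u\frac{\partial y^*(u)-\partial y(u)}{N_u}=K^{11}\sum_{\substack{j\text{ not a site}\\ D_j>0}}\frac{D_j}{j}. \tag{9}$$

Fix $u$. By Step 2, (6) and (7), the only denominator in (9) divisible by $q_u$ is $N_u$. By (★), $q_u$ divides $\partial y^*(u)-\partial y(u)$. This integer has absolute value at most $K+3<q_u$, so it is zero.

Thus $\partial y=\partial y^*$, and the left side of (9) vanishes. The sum on the right has positive terms, so it is empty. Hence $D$ vanishes off the sites. Finally, $0\le y_e\le D_{j_e-1}+1=1$. Therefore $\mathbf x=\mathbf x^y$. ∎

**Proof of Theorem 1.** Choose a prime $P\in[1.3J,1.4J]$. Apply Lemma 2 with $n=P+1$ and $n_1=\nu(n)$, and put $v=V(\mathbf x^*)$. Since $x_n^*=0$, we have $R_P(\mathbf x^*)=n_1$. This is not divisible by $P$, so $v\ne0$ by (★).

Every value of $V$ is a multiple of $1/n!$. The difference between the counts at the thresholds $|v|$ and $|v|+1/n!$ is therefore the number of assignments with $V=\pm v$. Both thresholds have polynomial bit length.

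If $n_1=n/2$, exchanging the groups shows that this number is $2\,\mathrm{pm}(\Gamma)$. Otherwise $2n_1\le n-2<P$. By (★), an assignment with $V(\mathbf x)=-v$ would have $R_P(\mathbf x)+n_1$ divisible by $P$. This is impossible, since $0<R_P(\mathbf x)+n_1\le2n_1<P$. The number is then $\mathrm{pm}(\Gamma)$. In both cases (F1) gives #P-hardness.

For the last assertion, take $n_1=n/2$. The one-sided $p$-values of $\mathbf x^*$ and of its complement are $\Pr(V\ge v)$ and $\Pr(V\ge-v)=\Pr(V\le v)$. Their sum is $1+\mathrm{pm}(\Gamma)/\binom n{n/2}$. ∎

## Algorithm

We may assume that $n_1=m\le n/2$. We write $\|\xi\|$ for the distance from $\xi$ to the nearest integer, and $\mathbf e(\xi)=e^{2\pi i\xi}$. The positive constants $c,C$ depend only on $\delta$ and $\beta$, and may change from line to line.

The constant $\kappa$ is chosen last. The hypothesis on $\varepsilon$ implies $\Delta\ge(\log2)/\kappa$. We may therefore assume that $\Delta$, and with it $m$ and $n$, exceeds any fixed constant. Since $\Delta\ge m^\beta$, we have $\log m=O(\log\Delta)$.

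### The scores are far from every coarse lattice

**Lemma 3.** *Let $1/n\le\eta<1/2$, $t>\eta n$ and $2\le y\le n$. Then*

$$\#\{j\le n:\|t/j\|\le\eta\}\le\Psi(n,y)+n\Big(2\eta(1+\log n)+\frac1y\Big)\frac{\log2t}{\log y}.$$

*Proof.* An integer $j\le n$ not counted by $\Psi(n,y)$ can be written as $j=bq$, with $q>y$ prime and $b\le n/y$. Suppose that $|t/j-k|\le\eta$ for an integer $k$. Then $k\ge1$, because $t/j>\eta$. Moreover

$$|t/b-kq|\le\eta q\le\eta n/b .$$

For fixed $b$, the prime $q$ thus divides one of at most $2\eta n/b+1$ positive integers. Each of these integers is at most $2t$, so it has at most $\log(2t)/\log y$ prime factors above $y$. Summing over $b$ gives the bound. ∎

Put $\gamma=(\delta-\rho(1/\beta))/5$ and $\mathcal E=\{j\ge\gamma n:c_j=1\}$. Then $|\mathcal E|\ge(\delta-\gamma)n\ge4\gamma n$. Define

$$W(\theta,t)=\sum_{j\in\mathcal E}\|\theta+ta_j\|^2,\qquad T=\tfrac12\exp(\beta\gamma\Delta/5).$$

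**Lemma 4.** *For every real $\theta$:*

1. *if $|t|\le n/\Delta$, then $W\ge cn\min(t^2,1)$;*
2. *if $|t|\le1$, then $W\ge cn(\|\theta\|^2+t^2)$;*
3. *if $n/\Delta<|t|\le T$, then $W\ge cn/\Delta^2$.*

*Proof.* The case $t=0$ is immediate, and by symmetry we may take $t>0$. If $j<j'$ are consecutive elements of $\mathcal E$, then (1) gives

$$a_{j'}-a_j=1/j. \tag{10}$$

*Part 1.* This is the classical argument for well-spread scores, as in [10]. By (10), the scores in $\mathcal E$ are $1/n$-separated and lie in an interval of length $1/\gamma$. Put $\xi=\gamma^2\min(t,1)/4$. For large $\Delta$, the number of $j\in\mathcal E$ with $\|\theta+ta_j\|\le\xi$ is at most

$$\Big(\frac t\gamma+2\Big)\Big(\frac{2\xi n}t+1\Big)\le\frac{\gamma n}2+\gamma^2n+\frac n{\gamma\Delta}+2\le2\gamma n .$$

Hence $W\ge2\gamma n\xi^2$.

*Part 2.* By (2), $|a_j|\le C$ on $\mathcal E$. So $\|\theta\|^2\le2\|\theta+ta_j\|^2+Ct^2$ for $j\in\mathcal E$. Sum over $\mathcal E$ and apply part 1.

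*Part 3.* Apply Lemma 3 with $\eta=1/\Delta$ and $y=n^\beta$, noting that $1/y\le\eta$. By (F5), the number of $j\le n$ with $\|t/j\|\le1/\Delta$ is at most

$$(\rho(1/\beta)+\gamma)n+\frac{5n\log2T}{\beta\Delta}=(\delta-3\gamma)n .$$

So at least $2\gamma n$ elements $j\in\mathcal E$ have $\|t/j\|>1/\Delta$. All but at most one of them have a successor $j'$ in $\mathcal E$. For these, (10) gives

$$\|\theta+ta_j\|^2+\|\theta+ta_{j'}\|^2\ge\frac1{2\Delta^2}.$$

Each index occurs in at most two such pairs, and the claim follows. ∎

### Computing one tail

We describe the computation of $\Pr(V\ge v)$ for $v>0$. It uses the scores only through (2) and Lemma 4. Both remain true when all scores are negated, so the same method computes $\Pr(V\le-v)$.

**Tilting.** For real $\mu$ and $0\le\lambda\le1/4$, let $B_1,\dots,B_n$ be independent Bernoulli variables with means

$$r_j=\frac{e^{\mu+\lambda a_j}}{1+e^{\mu+\lambda a_j}} .$$

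Put $M=\sum_jB_j$ and $U=\sum_ja_jB_j$. Summing over assignments gives the exact identity

$$\Pr(V\ge v)=\binom nm^{-1}e^{-\mu m-\lambda v}\prod_j(1+e^{\mu+\lambda a_j})\cdot F,\qquad F=\mathbb E\big[e^{-\lambda(U-v)}1_{\{U\ge v,\,M=m\}}\big]. \tag{11}$$

Suppose that $|\mathbb EM-m|\le1$. We claim that $cm/n\le e^\mu\le Cm/n$. For the lower bound, sum the inequality $r_j\le e^\mu(en/j)^{1/4}$, which follows from (2). For the upper bound, some $j\ge n/4$ has $r_j\le\frac43(m+1)/n\le\frac34$. For this $j$ we have $e^\mu\le Cr_j/(1-r_j)\le Cm/n$.

Together with (2), the claim gives

$$r_j(1-r_j)\ge\frac{cm}n\quad(j\in\mathcal E),\qquad\quad\sum_jr_je^{|a_j|/2}\le\frac{Cm}n\sum_j\Big(\frac nj\Big)^{3/4}\le Cm. \tag{12}$$

For $|s|\le1/4$ it follows that

$$\log\mathbb Ee^{s(U-\mathbb EU)}\le\sum_jr_j(e^{sa_j}-1-sa_j)\le Cms^2 .$$

Markov's inequality then yields

$$\Pr(|U-\mathbb EU|\ge z)\le2e^{-cz^2/m}\qquad(0\le z\le m). \tag{13}$$

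Let $\Sigma$ be the covariance matrix of $(M,U)$. Its quadratic form is $\sum_jr_j(1-r_j)(\theta+ta_j)^2$. By (12), Lemma 4(2) and homogeneity, both eigenvalues of $\Sigma$ lie in $[cm,Cm]$.

**Choice of the tilt.** Let $\mu(\lambda)$ solve $\mathbb EM=m$, and let $u(\lambda)$ be the resulting value of $\mathbb EU$. By (2), $u(0)=0$. Differentiating the constraint gives $\sum_jr_j(1-r_j)(\mu'+a_j)=0$, so

$$u'(\lambda)=\sum_jr_j(1-r_j)(\mu'+a_j)^2\ge cm .$$

There is therefore a constant $c_*\in(0,1]$ such that every $v\in[0,c_*m]$ equals $u(\lambda)$ for some $\lambda\in[0,1/4]$.

At $\lambda=0$, the variable $M$ is binomial with mean $m$, so $\Pr(M=m)\ge c/\sqrt m$. Conditionally on $M=m$, the variable $U$ then has the law of $V$. By (13),

$$p(c_*m)\le C\sqrt m\,e^{-cm}<e^{-\kappa m}$$

when $\kappa$ is small. The hypothesis of Theorem 2 thus implies $v\le c_*m$.

Two nested bisections now find $\mu$ and $\lambda\in[0,1/4]$, with $O(\log n)$ bits each, such that

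$$|\mathbb EM-m|\le1,\qquad|\mathbb EU-v|\le1. \tag{14}$$

This takes $n\log^{O(1)}n$ bit operations. We fix these values of $\mu$ and $\lambda$.

**The characteristic function.** Define

$$\Phi(\theta,t)=\mathbb E\,\mathbf e\big(\theta(M-m)+t(U-v)\big),$$

$$G(t)=\int_{-1/2}^{1/2}\Phi(\theta,t)\,d\theta=\mathbb E\big[\mathbf e(t(U-v))1_{\{M=m\}}\big].$$

For $r\in[0,1]$ and real $\xi$,

$$|1-r+r\mathbf e(\xi)|^2=1-4r(1-r)\sin^2\pi\xi\le\exp\big(-16r(1-r)\|\xi\|^2\big).$$

By (12), $|\Phi|\le\exp(-cmW/n)$. Lemma 4 and the inequality $m\ge\Delta^3$ now give

$$|\Phi(\theta,t)|\le e^{-cm(\theta^2+t^2)}\qquad(|\theta|\le\tfrac12,\ |t|\le1), \tag{15}$$

$$|G(t)|\le e^{-c\min(mt^2,\,\Delta)}\qquad(|t|\le T). \tag{16}$$

These two bounds use only the first condition in (14).

**Lemma 5.** $F\ge c/m$.

*Proof.* We use Selberg's minorant

$$\psi(w)=\frac{\sin^2\pi w}{\pi^2w^2(1-w^2)}\le1_{[-1,1]}(w).$$

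Its Fourier transform $\hat\psi$ is continuous and supported in $[-1,1]$, and $\hat\psi(0)=1$ by Poisson summation. Since $\lambda\le1/4$,

$$e^{1/2}F\ge\mathbb E\big[\psi(U-v-1)1_{\{M=m\}}\big]=\int_{-1}^1\int_{-1/2}^{1/2}\hat\psi(t)\,\mathbf e(-t)\,\Phi(\theta,t)\,d\theta\,dt .$$

Substitute $(\theta,t)=\zeta/\sqrt m$. By (15), the integrand is at most $Ce^{-c|\zeta|^2}$ in absolute value.

By (12), the third absolute moments of the vectors $(B_j-r_j)(1,a_j)$ sum to $O(m)$. Lyapunov's estimate for characteristic functions, together with (14), shows that the integrand equals $\exp(-2\pi^2\zeta^{\mathsf T}\Sigma\zeta/m)+o(1)$ as $m\to\infty$. This holds uniformly in the data and on bounded sets of $\zeta$. The eigenvalues of $\Sigma/m$ lie in $[c,C]$, so the double integral is at least $c/m$ for large $m$. ∎

**Truncating the Fourier series.** Let $\ell=\lceil\log(m/\varepsilon)\rceil$. For a large constant $A=A(\delta,\beta)$, put

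$$Q=\lceil A\sqrt{m\ell}\,\rceil,\qquad L=\lceil AQ\sqrt{\ell/m}\,\rceil=O(\ell),\qquad H=\lceil e^{3\ell}\rceil .$$

We have $\log m\le\ell\le\kappa\Delta+O(\log\Delta)$. Taking $\kappa$ small therefore makes $\ell$ as large, and $\ell/\Delta$ as small, as we wish. In particular we may assume that $Q\le m$, $L\le H\le T$ and $A^2\ell\le\Delta$. If $A$ is large enough, (13), (14) and (16) give

$$\Pr(|U-v|\ge Q/2)\le e^{-3\ell},\qquad\quad|G(k/Q)|\le e^{-3\ell}\quad(L<|k|\le H). \tag{17}$$

Let $f$ be the function of period $Q$ that equals $0$ on $[-Q/2,0)$ and $e^{-\lambda w}$ on $[0,Q/2)$. Its Fourier coefficients are

$$f_k=\frac{1-(-1)^ke^{-\lambda Q/2}}{\lambda Q+2\pi ik},$$

with $f_0=1/2$ when $\lambda=0$. The algorithm evaluates the real number

$$\tilde F=\sum_{|k|\le L}f_k\,G(k/Q)$$

and substitutes it for $F$ in (11).

**Lemma 6.** $|\tilde F-F|\le\varepsilon F/10$.

*Proof.* Let $\omega$ be the law of $(U-v)/Q$ modulo 1, restricted to the event $M=m$. It has mass at most 1, and $\int\mathbf e(k\xi)\,d\omega(\xi)=G(k/Q)$.

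Let $I$ be an arc. The Fourier coefficients of the polynomials $S^\pm$ in (F6) differ from those of $1_I$ by at most $1/(H+1)$. Also $|\hat1_I(k)|\le1/(\pi|k|)$ for $k\ne0$. Integrating $S^-\le1_I\le S^+$ against $\omega$ and using (17), we obtain

$$\Big|\omega(I)-\sum_{|k|\le L}\hat1_I(k)\,G(k/Q)\Big|\le\frac{2L+1}H+(2+\log H)e^{-3\ell}\le C\ell e^{-3\ell}.$$

Now $f=\int_0^1 1_{\{f>s\}}\,ds$, and after rescaling by $Q$ each level set is an arc. Averaging over $s$ gives

$$\big|\mathbb E[f(U-v)1_{\{M=m\}}]-\tilde F\big|\le C\ell e^{-3\ell}.$$

The functions $f(w)$ and $e^{-\lambda w}1_{\{w\ge0\}}$ take values in $[0,1]$ and agree for $|w|<Q/2$. By (17), the expectation above is within $e^{-3\ell}$ of $F$. Hence $|\tilde F-F|\le e^{-2\ell}\le\varepsilon/m^2$. By Lemma 5, this is at most $\varepsilon F/10$ for large $m$. ∎

**Proof of Theorem 2.** If $v=0$, return 1. Otherwise compute both tails as above, allowing a further relative rounding error of $\varepsilon/20$. By Lemma 6, their sum $\tilde p$ satisfies $|\tilde p-p(v)|\le\varepsilon p(v)/5$. Then $\hat p=\tilde p/(1-\varepsilon/5)$ lies between $p(v)$ and $(1+\varepsilon)p(v)$.

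It remains to bound the running time. The number $G(t)$ is $\mathbf e(-tv)$ times the coefficient of $z^m$ in

$$\prod_{j=1}^n\big(1-r_j+r_j\mathbf e(ta_j)z\big).$$

We multiply the factors in a balanced binary tree. In every partial product, the absolute values of the coefficients sum to at most 1. Rounding to $b$ bits therefore causes a total error of $n^{O(1)}2^{-b}$. By Lemma 5, $b=O(\ell+\log n)$ suffices. The same number of bits suffices for $v$, the scores, the $f_k$, and the logarithm of the factor multiplying $F$ in (11).

With fast multiplication and fast evaluation of elementary functions [23], one value of $G$ costs $nb\log^{O(1)}n$ bit operations, and so does the factor in (11). We need $O(\ell)$ values of $G$. The total is $n\log^2(1/\varepsilon)\log^{O(1)}n$. ∎

## Heavy Censoring

**Proof of Theorem 3.**

(a) The bound is trivial for $\Delta\le(\log2)/\kappa$, so we may assume that $\Delta$ is large. Take $\lambda=0$, $r_j=m/n$ and $H=\lfloor T\rfloor$. The normalized Fejér kernel

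$$\frac1{H+1}\sum_{|k|\le H}\Big(1-\frac{|k|}{H+1}\Big)\mathbf e(k\xi)$$

is nonnegative and equals 1 at $\xi=0$. For every $v$, the bound (16) gives

$$\Pr(U=v,\,M=m)\le\frac1{H+1}\sum_{|k|\le H}|G(k)|\le\frac1H+2e^{-c\Delta}.$$

Divide by $\Pr(M=m)\ge c/\sqrt m$ and use $\log m=O(\log\Delta)$.

(b) For any $\beta<\beta^*$, part (a) applies, with $\Delta=n^\beta$ when $n$ is large. This gives the upper bound.

For the lower bound, take $\beta^*<\beta<1$. Set $c_j=1$ exactly when $j$ has no prime factor above $n^\beta$. By (F5), there are at least $\delta n$ events when $n$ is large. Each of the $O(n^\beta/\log n)$ primes up to $n^\beta$ contributes a factor of at most $n$ to the least common multiple of these $j$. So all values of $V$ have a common denominator of size $\exp(O(n^\beta))$. Since $|V|\le n$, some value has probability at least $\exp(-O(n^\beta))$. Now let $\beta$ decrease to $\beta^*$.

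(c) Apply Lemma 2 with $n$ prime and $n_1=(n-1)/2$, and put $v=V(\mathbf x^*)$. By (★), $v\ne0$. Enlarge the cohort to an even size $N=n^{O(1)}$ with $N\ge4n$ and $N^\alpha\ge3n$, by adding patients who are censored before the first event. The new patients have score 0, and the old scores are unchanged. Give each group $N/2$ patients.

By (★) applied to the prime $n$, every assignment with $V=v$ has exactly $n_1$ ones among the original patients. Every labeling of the original patients has probability at least $4^{-n}$. All labelings with $n_1$ ones have the same probability $w$, which is easily computed. By Lemma 2 and symmetry,

$$p(|v|)-p(|v|+1/n!)=2w\cdot\mathrm{pm}(\Gamma).$$

Each of these two $p$-values is either zero, which can be detected by sorting the scores, or at least $4^{-n}\ge\exp(-N^\alpha)$. Estimates with relative error $\exp(-N^\alpha)\le16^{-n}$ determine the integer $\mathrm{pm}(\Gamma)$ to within $4^{-n}$, and hence exactly. ∎
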